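# ON THE POSSIBLE RATES OF CONVERGENCE OF EMPIRIC MEASURES OVER RANK-INVARIANT CLASSES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Let $\mu_n$ be the empiric measure of $n$ independent observations from the uniform distribution $\lambda$ on $\Omega=(0,1)^k$. Let $\mathfrak A$ be a class of Borel sets which is invariant under increasing homeomorphisms of the separate coordinates, and which has a member of measure strictly between 0 and 1. Put

$$\Delta_n=\Delta_n(\mathfrak A)=E\sup_{A\in\mathfrak A}|\mu_n(A)-\lambda(A)|.$$

Our main result is that for $k=2$ the order of $\Delta_n$ is always one of

$$1,\qquad n^{-1/2}(\log n)^{3/4},\qquad n^{-1/2}(\log\log n)^{1/2},\qquad n^{-1/2}.$$

All four occur, and three combinatorial tests decide which applies. For every $k\ge2$, if $\Delta_n$ tends to zero at all, it does so at least as fast as for Blum's class of monotone sets. For $k\ge3$ there is no finite list: the order $n^{-\beta}$, $\beta>0$, is possible exactly when $1/k\le\beta\le1/2$.

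**2. Introduction.** A Borel set $A\subset\Omega$ is a *lower layer* if $x\in A$ and $y_i<x_i$ for all $i$ imply $y\in A$. Let $\mathfrak L$ consist of the lower layers and their images under reversal of coordinates. Blum [1] proved that the Glivenko–Cantelli theorem holds over $\mathfrak L$ for every absolutely continuous distribution. His proof rests on a count: when a square is cut into $m^2$ subsquares, the boundary of a lower layer passes through only $O(m)$ of them. The distributions for which his conclusion holds were later studied by DeHardt [2] and Wright [3]. The rate is also known:

$$\Delta_n(\mathfrak L)\asymp n^{-1/2}(\log n)^{3/4}\quad(k=2),\qquad \Delta_n(\mathfrak L)\asymp n^{-1/k}\quad(k\ge3).\tag{2.1}$$

See Dudley [4] for $k\ge 3$, and Shor [5] and Leighton and Shor [6] for the lower and upper bounds in the plane. Here $\asymp$ means that the ratio lies between two positive constants for large $n$.

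Blum's class shares a property with the orthants of the classical theorem. Let $G$ be the group of maps $x\mapsto(\varphi_1(x_1),\dots,\varphi_k(x_k))$, where the $\varphi_i$ are increasing homeomorphisms of $(0,1)$. Call a class of Borel sets *invariant* if $G$ maps it to itself. For such a class $\Delta_n$ is unchanged when $\lambda$ is replaced by any product measure with continuous, strictly increasing marginal distribution functions. Moreover, the associated two-sample statistic of Kolmogorov–Smirnov type depends only on the coordinatewise ranks. We ask how far the Glivenko–Cantelli theorem extends among invariant classes, and at what rates.

The theorem of Vapnik and Chervonenkis [7] on classes of finite dimension does not answer this, since it already excludes $\mathfrak L$. Harms and Yoshida [8] use a boundary count like Blum's as a sufficient condition for learning under product measures. Holzman, Moran and Shlimovich [9] characterize uniform estimability in product spaces when estimators other than $\mu_n$ are allowed. The closest combinatorial result is the dichotomy between exponential and factorial growth for hereditary classes of ordered matrices [10]. It is an enumerative counterpart of Theorem 1 below, and does not separate the three convergent cases of Theorem 2.

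A class *shatters* a finite set $F$ if every subset of $F$ has the form $A\cap F$ with $A$ in the class. We say that $F$ is *untied* if no two of its points agree in a coordinate. A class is *tame* if it fails to shatter some finite untied set. It is *nondegenerate* if $0<\lambda(A)<1$ for some member $A$. Boundaries $\partial A$ are taken relative to $\Omega$, rectangles have sides parallel to the axes, and the expectation defining $\Delta_n$ is an outer expectation.

The first theorem shows that Blum's argument applies to every invariant class for which his conclusion is true, and that his class is the slowest of them.

THEOREM 1. *Let $k\ge2$ and let $\mathfrak A$ be invariant. The following are equivalent.*

a) *$\mathfrak A$ is tame.*

b) *There is a $C$ such that, for all $A\in\mathfrak A$ and all $m$, $\partial A$ meets at most $Cm^{k-1}$ of the $m^k$ closed grid cubes of side $1/m$.*

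c) *For samples from any absolutely continuous $\mu$, $\sup_{A\in\mathfrak A}|\mu_n(A)-\mu(A)|\to0$ with probability one.*

d) *$\Delta_n(\mathfrak A)\to0$.*

e) *$\Delta_n(\mathfrak A)=O(\Delta_n(\mathfrak L))$.*

Now let $k=2$. We say that $A$ *contains* a 0–1 matrix $M$ if $(1_A(x_i,y_j))$ equals $M$ or $1-M$ for some strictly monotone sequences $(x_i)$ and $(y_j)$. Each sequence may be increasing or decreasing. Two families of matrices will matter:

- The *staircase* $S_q$ is the $q\times q$ matrix whose $(i,j)$ entry is 1 exactly when $i\le j$.
- The *chain* $B_q$ is the $q^2\times q^2$ block-diagonal matrix with $q$ blocks, each a $q\times q$ matrix of ones.

A class *has long staircases* if every $S_q$ is contained in some member. It *has long chains* if the same holds for every $B_q$.

THEOREM 2. *Let $k=2$ and let $\mathfrak A$ be invariant and nondegenerate.*

i) *If $\mathfrak A$ is not tame, then $\Delta_n\ge1/2$ for all $n$.*

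ii) *If $\mathfrak A$ is tame and has long staircases, then $\Delta_n\asymp n^{-1/2}(\log n)^{3/4}$.*

iii) *If $\mathfrak A$ is tame and has long chains but not long staircases, then $\Delta_n\asymp n^{-1/2}(\log\log n)^{1/2}$.*

iv) *If $\mathfrak A$ is tame and has neither, then $\Delta_n\asymp n^{-1/2}$.*

*All four cases occur. Case* iv) *holds if and only if $\mathfrak A$ is tame and its members are, up to null sets, unions of a bounded number of rectangles.*

THEOREM 3. *Let $k\ge3$ and $\beta>0$. There is a nondegenerate invariant class with $\Delta_n\asymp n^{-\beta}$ if and only if $1/k\le\beta\le1/2$.*

Throughout, $C$ and $c$ denote positive constants which may depend on $k$ and on the class, but not on $n$ or on the individual set $A$.

**3. Proof of Theorem 1.** Take a Poisson process of intensity $n\lambda$ and attach independent fair signs to its points. Let $N(B)$ be the number of points in $B$, let $W(B)$ be the sum of their signs, and put

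$$\rho_n=E\sup_{A\in\mathfrak A}|W(A)|.$$

For an invariant class this supremum depends only on the number, signs and ranks of the points, so it is measurable.

LEMMA 1. *We have $n\Delta_n\le4\rho_n$ and $\rho_n\le4n\Delta_n+2\sqrt n$. If $\mathfrak A$ is nondegenerate, then $\Delta_n\ge cn^{-1/2}$, and hence $n\Delta_n\asymp\rho_n$.*

PROOF. Define $r_n$ like $\rho_n$, but with exactly $n$ points. The symmetrization inequalities [11, Lemma 2.3.6] give $n\Delta_n\le2r_n$ and $r_n\le2n\Delta_n+\sqrt n$. The sequence $r_n$ is subadditive, and is nondecreasing by Jensen's inequality. Since $P\{N(\Omega)\ge n\}\ge1/2$, it follows that $r_n/2\le\rho_n\le2r_n$. The lower bound for $\Delta_n$ comes from the central limit theorem for a single set. ∎

We need the following theorem of Marcus and Tardos [12] for $k=2$, and of Klazar and Marcus [13, Theorem 3.1] in general. *For each finite untied set $F$ there is a $C$ such that every subset of $\{1,\dots,m\}^k$ with more than $Cm^{k-1}$ elements includes an untied set ordered like $F$ in each coordinate.* Applying it to the nonconstant cells of a matrix, as we do next, is an idea from the theory of twin-width [14].

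LEMMA 2. *A tame invariant class satisfies* b).

PROOF. Let $F$ be an untied set which is not shattered, and let $A\in\mathfrak A$. Choose at most $m+1$ disjoint open intervals on each axis. Call a product of these intervals *mixed* if it meets both $A$ and its complement.

Suppose that some $|F|$ mixed boxes were ordered like $F$. We could choose one point in each, inside or outside $A$ at will, and carry these points onto $F$ by an element of $G$. Then $F$ would be shattered. Hence there are at most $Cm^{k-1}$ mixed boxes.

Apply this to the intervals $((i-1)/m,(i+1)/m)\cap(0,1)$, $0\le i\le m$, fixing the parity of $i$ on each axis. The boxes of these $2^k$ systems cover $\Omega$. A box which meets $\partial A$ is mixed, and each box meets at most $2^k$ closed grid cubes. ∎

Dyadic cubes of side $2^{-j}$ will be said to have *level* $j$. Let $\partial_jA$ be the union of the closed cubes of level $j$ which meet $\partial A$. Every other cube of that level, intersected with $\Omega$, is either contained in $A$ or disjoint from it. Let $A_j$ be the union of those contained in $A$. Then

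$$A_j\subset A_{j+1}\subset A\subset A_j\cup\partial_jA.\tag{3.1}$$

LEMMA 3. *Assume* b). *Then $\lambda(\partial_jA)\le C2^{-j}$, and the sequence $(A_i,\partial_iA)_{i\le j}$ takes at most $\exp(C2^{j(k-1)})$ values as $A$ ranges over $\mathfrak A$. Moreover,*

$$E\sup_A N(\partial_jA)\le C\big(n2^{-j}+2^{j(k-1)}\big),\tag{3.2}$$

$$E\sup_A|W(A_{j+1}\setminus A_j)|\le C\big((n2^{j(k-2)})^{1/2}+2^{j(k-1)}\big).\tag{3.3}$$

PROOF. The bound on the measure is immediate. In passing from level $i$ to level $i+1$, only the subcubes of $\partial_iA$ have to be classified. There are at most $C2^{i(k-1)}$ of these, with three possibilities for each. This gives the count.

Next, $Ee^{N(B)}=\exp((e-1)n\lambda(B))$ and $Ee^{\theta W(B)}=\exp(n\lambda(B)(\cosh\theta-1))$. Thus, for a family of at most $e^u$ sets of measure at most $v$, where $u\ge1$,

$$E\max N(B)\le C(nv+u),\qquad E\max|W(B)|\le C(\sqrt{nvu}+u).$$

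Together with (3.1), these prove (3.2) and (3.3). ∎

Assume b), and let $\mu$ be absolutely continuous. By (3.1) and Lemma 3, each $A$ is enclosed between two sets from a finite list whose difference has uniformly small $\mu$-measure. The strong law of large numbers now gives c), exactly as in Lemma 1 of [1].

If $k\ge3$, choose $J$ with $2^J\asymp n^{1/k}$. By (3.1),

$$|W(A)|\le|W(\Omega)|+\sum_{j<J}|W(A_{j+1}\setminus A_j)|+N(\partial_JA).$$

Lemma 3 gives $\rho_n\le Cn^{1-1/k}$, and e) follows from Lemma 1 and (2.1).

If $k=2$, we use the theorem of Leighton and Shor [6]. *For $n=m^2$, with probability at least $1-C/n$, the observations can be matched one-to-one with the grid squares of side $1/m$ so that each square lies within distance $\delta=Cn^{-1/2}(\log n)^{3/4}$ of its observation.* If exactly one of two points belongs to $A$, the segment joining them meets $\partial A$. When the matching exists we therefore have, by b),

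$$|\mu_n(A)-\lambda(A)|\le\lambda\{z:\operatorname{dist}(z,\partial A)\le\delta\}\le C\delta\qquad(A\in\mathfrak A).$$

This proves e) when $n$ is a square. Lemma 1 and the monotonicity of $\rho_n$ extend it to all $n$.

Clearly e) implies d). Finally, suppose that $\mathfrak A$ is not tame. The union of two independent samples is almost surely untied, so some $A$ includes the first sample and misses the second. The two suprema of $|\mu_n(A)-\lambda(A)|$ then add up to at least 1. Hence c) fails and $\Delta_n\ge1/2$. This proves Theorem 1, and also part i) of Theorem 2.

**4. Proof of Theorem 2.** In this section $k=2$, the class $\mathfrak A$ is tame, invariant and nondegenerate, and $F$ is a fixed untied set which it does not shatter.

We begin with the lower bounds. Reversing an axis or complementing all sets does not change $\Delta_n$. In cases ii) and iii) we may thus assume that the relevant matrices $S_q$ or $B_q$ all occur uncomplemented, with increasing $(x_i)$ and $(y_j)$. By invariance, each of their submatrices then occurs on every increasing grid of the right size.

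An $m\times m$ 0–1 matrix which is nonincreasing in $i$ and nondecreasing in $j$ is a submatrix of $S_{2m}$. So in case ii) the traces of $\mathfrak A$ on a finite set include those of all the sets in $\mathfrak L$ of one orientation. The lower bound in ii) follows from (2.1) and Lemma 1. The upper bound is part of Theorem 1.

LEMMA 4. *If $\mathfrak A$ has long chains, then $\rho_n\ge c\sqrt{n\log\log n}$ for large $n$.*

PROOF. Let $D$ be a finite union of disjoint diagonal squares $I\times I$. The matrix of $D$ on a finite grid is a submatrix of some $B_q$. To see this, allot one block to each square, and two blocks to each gap on the diagonal, one for the abscissas in the gap and one for the ordinates. Thus $\rho_n\ge E\sup_DW(D)$.

Let $J=\lfloor\frac14\log_2n\rfloor$ and $t=\sqrt{\log J}$. For a diagonal dyadic square $Q$ of level less than $J$, let $Q'$ be the union of its two off-diagonal quarters. The sets $Q'$ do not overlap. Call $Q$ *good* if $W(Q')\ge t\sqrt{n\lambda(Q')}$. By the Berry–Esseen theorem, this has probability at least $1-\Phi(t)-Cn^{-1/4}$, which exceeds $1/J$ for large $n$.

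Let $D$ be the union of the maximal good squares. A given point of the diagonal lies in $D$ with probability at least $1-(1-1/J)^J\ge1/2$. The expected sum of the sides of these squares is therefore at least $1/2$. The event that $Q$ is a maximal good square is independent of $W(Q\setminus Q')$, which has mean zero. Consequently $EW(D)\ge\frac12t\sqrt{n/2}$. ∎

The main step is the matching upper bound. For this we express a set without long staircases as a signed sum of rectangles.

Let $M(x,y)$, $1\le x,y\le m$, be a 0–1 matrix, with columns $M(x,\cdot)$ and rows $M(\cdot,y)$. The *rank* of a nonempty set $P$ of column indices is defined recursively. It is always at least 0. It is at least $d+1$ if, for some $y$, both $\{x\in P:M(x,y)=0\}$ and $\{x\in P:M(x,y)=1\}$ are nonempty and have rank at least $d$. This is Shelah's 2-rank, or Littlestone's dimension. It increases with $P$, and is zero exactly when the columns in $P$ are identical. The rank of $M$ is that of the set of all its columns.

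We use the following theorem of Shelah and Hodges [15, Lemma 6.7.9]. *For each $q$ there is a $d$ such that every matrix of rank greater than $d$ has indices $x_1,\dots,x_q,y_1,\dots,y_q$ with $M(x_i,y_j)=1$ exactly when $i\le j$.* Two applications of the Erdős–Szekeres theorem make both sequences monotone, at the cost of reducing $q$. Hence, if $\mathfrak A$ does not have long staircases, the matrices of its members on finite grids have bounded rank.

In the next lemma $m=2^J$, and the positions $(x,y)$ are identified with the dyadic squares of level $J$. The choice of representative columns in its proof adapts Littlestone's standard optimal algorithm [16]. A related structure theorem for graphs is in [17].

LEMMA 5. *Let $M$ have rank at most $d$, and let each row and each column change value at most $a$ times, where $a\ge1$. Suppose that*

$$\Gamma=\{(x,y):M(x,y)\ne M(x+1,y)\}$$

*has elements in $\gamma_i$ dyadic squares of level $i$. Then $M=\sum_R\pm1_R$ for a list of rectangles $R$ with the following properties, where $K$ depends only on $a$ and $d$.*

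1. *Each row and each column meets at most $K$ of the rectangles.*
2. *For each $i\le J$, the lower left positions of the rectangles lie in at most $K(\gamma_i+2^i)$ dyadic squares of level $i$.*

PROOF. We construct a tree of intervals of column indices, with root $\{1,\dots,m\}$. An interval of rank zero is a leaf. An interval $P$ of positive rank is cut from left to right into children $I_1,\dots,I_g$, each as long as possible subject to having smaller rank than $P$. Then $g\ge2$, and each *pair* $I_i\cup I_{i+1}$ has the same rank as $P$. The tree has depth at most $d$.

Put $b=4a+1$. To each node $P$ we attach a 0–1 column $c_P$. If $P$ is a leaf or $g\le b$, let $c_P$ be the first column of $P$. Otherwise let $c_P$ be the entrywise majority of the first columns of $I_1,I_3,\dots,I_{4a+1}$. In either case $c_P$ changes value at most $a(2a+1)$ times. If row $y$ is constant on $P$, then $c_P(y)$ is its value there.

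When $g>b$, more is true: if row $y$ is constant on even one pair, then $c_P(y)$ is its value on that pair. Indeed, the row cannot be identically 0 on one pair and identically 1 on another, since the rank of $P$ would then exceed itself. Also, the row is constant on at least $a+1$ of the $2a+1$ disjoint pairs $I_1\cup I_2,\dots,I_{4a+1}\cup I_{4a+2}$, and these decide the majority.

Put $e_I=c_I$ at the root, and $e_I=c_I-c_P$ when $I$ is a child of $P$. Summing along the path to the leaf which contains $x$ gives

$$M(x,y)=\sum_I1_I(x)e_I(y).$$

Our rectangles are the sets $I\times Y$, where $Y$ is a maximal interval on which $e_I$ has a constant nonzero value. A column belongs to at most $d+1$ nodes, and each node supplies at most $2a(2a+1)+1$ rectangles. This proves property 1 for columns.

Suppose that $I$ is not the root and $e_I(y)\ne0$. By the preceding observations, row $y$ is nonconstant on the parent of $I$ if $g\le b$, and on a pair containing $I$ if $g>b$. List all nodes having the depth of $I$ from left to right. In both cases we conclude:

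$(*)$ *There is an $(x,y)\in\Gamma$ such that $x$ lies in a node fewer than $b$ places from $I$ in this list.*

Row $y$ contains at most $a$ elements of $\Gamma$. It therefore meets at most $1+2abd$ rectangles, which completes property 1.

For property 2, fix a depth and a dyadic square $U\times V$ of level $i$ which contains an element of $\Gamma$. The nodes of this depth which meet $U$ are consecutive, and all but possibly the first have their left end in $U$. Among the nodes fewer than $b$ places from one of these, at most $2b$ have their left end outside $U$. Thus the positions $(\min I,y)$ associated by $(*)$ with elements of $\Gamma\cap(U\times V)$ lie in at most $2b+1$ squares of level $i$. Sum over the depths and the $\gamma_i$ squares. The rectangles of the root account for at most $2^i$ further squares. ∎

LEMMA 6. *If $\mathfrak A$ does not have long staircases, then $\rho_n\le C\sqrt{n\log\log n}$ for large $n$.*

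PROOF. Put $h=\lceil\log_2\log_2n\rceil$ and $t=\sqrt h$. Let $J$ be the largest integer with $t2^J\le\sqrt n$, and put $m=2^J$.

Let $A\in\mathfrak A$. By Lemma 2, $\partial A$ is a null set. We can therefore choose $x_i,y_i\in((i-1)/m,i/m)$ so that no point $(x_i,y_j)$ lies on $\partial A$. Let $M(i,j)=1_A(x_i,y_j)$, and let $A'$ be the union of the squares of level $J$ at which $M=1$. Apart from the grid lines, $A$ and $A'$ differ only within $\partial_JA$. By (3.2),

$$E\sup_A N(\partial_JA)\le Ct\sqrt n,$$

so it suffices to bound $W(A')$.

No row of $M$ changes value $2|F|$ times. Otherwise we could select $|F|$ points of that row, from left to right, with any prescribed values of $1_A$. As they are not on $\partial A$, small vertical displacements would order them like $F$ without altering these values, and $F$ would be shattered. The same reasoning applies to columns.

If $(i,j)\in\Gamma$, the segment from $(x_i,y_j)$ to $(x_{i+1},y_j)$ meets $\partial A$. So a dyadic square containing an element of $\Gamma$, or else its right neighbor, meets $\partial A$. Lemma 2 gives $\gamma_i\le C2^i$. Since the rank of $M$ is bounded, Lemma 5 expresses $1_{A'}$ as $\sum\pm1_R$, with $K$ independent of $A$ and $n$.

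If the longer side of $R$ lies in $(2^{-j-1},2^{-j}]$, assign $R$ to the dyadic square $Q$ of level $j$ containing its lower left position. Then $R\subset Q^*$, where $Q^*$ has the same lower left corner as $Q$ and twice the side. Let $\mathcal Q_j$ be the set of squares of level $j$ which receive a rectangle.

By property 1, the widths and heights of the rectangles inside any square of side $s$ add up to at most $2Ks$. Hence each $Q$ receives at most $8K$ rectangles, and

$$\sum_{j=0}^J2^{-j}|\mathcal Q_j|\le4K.\tag{4.1}$$

For a set $\mathcal Q$ of squares of level $j$, let $\tau(\mathcal Q)$ count the dyadic squares of levels $0,\dots,j$ which contain a member of $\mathcal Q$. For $\mathcal Q_j$, each of the last $h$ levels contributes at most $|\mathcal Q_j|$. Property 2 controls the earlier levels, so that

$$\tau(\mathcal Q_j)\le h|\mathcal Q_j|+C2^{j-h}.\tag{4.2}$$

We now estimate the process, extending it to the whole plane for convenience. For $Q$ of level $j\le J$ put

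$$Z_Q=2^jn^{-1/2}\max_{R\subset Q^*}|W(R)|,$$

the maximum being over rectangles with corners on the grid of level $J$. Each $W(R)$ is a signed sum of the values of $W$ on four rectangles sharing the lower left corner of $Q^*$. Lévy's inequality, applied once in each direction, gives

$$P\{\max_{R\subset Q^*}|W(R)|>4u\}\le4P\{|W(Q^*)|>u\}.\tag{4.3}$$

With $\theta=16t2^jn^{-1/2}\le16$, it follows that

$$Ee^{4tZ_Q}\le8\exp\big(4^{1-j}n(\cosh\theta-1)\big)\le e^{C_0t^2}.$$

The squares $Q^*$ of one level fall into four families of nonoverlapping squares. By independence and Hölder's inequality,

$$E\exp\Big(t\sum_{Q\in\mathcal Q}Z_Q\Big)\le e^{C_0t^2|\mathcal Q|}.$$

At most $16^u$ sets $\mathcal Q$ of level $j$ have $\tau(\mathcal Q)=u$, since the tree of squares counted by $\tau$ is determined by listing which of the four children of each node are present. Define

$$\xi_j=\max_{\mathcal Q}\Big[t\sum_{Q\in\mathcal Q}Z_Q-C_0t^2|\mathcal Q|-4\tau(\mathcal Q)\Big],$$

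where $\mathcal Q$ runs over all sets of squares of level $j$. Then $Ee^{\xi_j}\le\sum_{u\ge0}(16e^{-4})^u<2$, so $E\xi_j\le1$.

By (4.1) and (4.2), simultaneously for all $A\in\mathfrak A$,

$$\frac{|W(A')|}{\sqrt n}\le8K\sum_{j=0}^J2^{-j}\sum_{Q\in\mathcal Q_j}Z_Q\le Ct+\frac Ct\Big(h+(J+1)2^{-h}+\sum_{j=0}^J2^{-j}\xi_j\Big).$$

Here $h=t^2$ and $(J+1)2^{-h}\le C$. The expectation of the right side is therefore at most $Ct$. ∎

Lemmas 1, 4 and 6 prove iii). For iv) we need one more structural fact.

LEMMA 7. *If $\mathfrak A$ has neither long staircases nor long chains, there is an $L$ with the following property. For every $A\in\mathfrak A$ one can draw at most $L$ vertical and $L$ horizontal lines so that no open cell of the resulting grid meets both the interior and the exterior of $A$.*

PROOF. Choose $q\ge|F|$ so that no member contains $S_q$ or $B_q$. By Ramsey's theorem, choose $L$ so that every coloring of the pairs of an $L$-element set in 32 colors has a monochromatic subset of size $2q$. Let $s$ be sufficiently large in terms of $q$ and $L$.

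Fix $A$. A *switch* is a triple $(X,X',Y)$ of $s$-element subsets of $(0,1)$ such that $1_A=1$ on $X\times Y$ and $1_A=0$ on $X'\times Y$. Its *span* is the convex hull of $X\cup X'$. We claim that there are no $L$ switches with disjoint spans.

Suppose that $(X_i,X_i',Y_i)$, $i\le L$, were such switches, numbered from left to right. First shrink the $Y_i$ to sets of size $\lfloor s/L\rfloor$ with disjoint convex hulls. This is done by sweeping upward, stopping whenever that many elements of some untreated $Y_i$ have been passed since the previous stop, and keeping those elements. Then apply the bipartite Ramsey theorem repeatedly, to shrink all the sets to size $q$ and make $1_A$ constant on every $X_i\times Y_j$ and every $X_i'\times Y_j$.

Color the pair $i<j$ by the order of $Y_i$ and $Y_j$, together with the values $u,v,u',v'$ of $1_A$ on

$$X_i\times Y_j,\qquad X_j\times Y_i,\qquad X_i'\times Y_j,\qquad X_j'\times Y_i.$$

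Pass to $2q$ indices on which the color is constant, and renumber them. The $Y_i$ are now in monotone order. Each possibility leads to a contradiction.

- If $u\ne v$, points $x_i\in X_{2i-1}$ and $y_j\in Y_{2j}$ show that $A$ contains $S_q$. If $u'\ne v'$, use the $X_i'$ in the same way.
- If $u=v=0$, the sets $X_i$ and $Y_j$ show that $A$ contains $B_q$. If $u'=v'=1$, the sets $X_i'$ and $Y_j$ do so.
- If $u=v=1$ and $u'=v'=0$, then $1_A$ equals 1 on every $X_i\times Y_j$ and 0 on every $X_i'\times Y_j$. A set ordered like $F$ can be placed with its ordinates in $\bigcup Y_j$ and its $i$th abscissa in $X_i$ or $X_i'$ at will. Thus $F$ is shattered.

This proves the claim. A family of compact intervals with no $L$ disjoint members can be pierced by $L$ points. Draw vertical lines through points piercing all the spans. Obtain horizontal lines by the same argument with the axes interchanged.

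Suppose that an open cell $U\times V$ meets both the interior and the exterior of $A$. There are then arbitrarily large finite sets $X,X'\subset U$ and $Y,Y'\subset V$ with $1_A=1$ on $X\times Y$ and $1_A=0$ on $X'\times Y'$. Shrink them to size $s$ so that $1_A$ is constant on $X'\times Y$. If the constant is 0, then $(X,X',Y)$ is a switch with span inside $U$. If it is 1, then $(Y,Y',X')$ is a switch for the interchanged axes with span inside $V$. Neither is possible. ∎

Given the lines of Lemma 7, let $A''$ be the union of the cells which meet the interior of $A$. The sets $A$ and $A''$ differ only on $\partial A$ and on the lines. Almost surely no horizontal or vertical line carries two points of the process. Hence, for every $J$,

$$|W(A)|\le(L+1)^2\sup_R|W(R)|+N(\partial_JA)+2L,$$

where $R$ runs over all rectangles in $\Omega$. As in (4.3), $E\sup_R|W(R)|\le C\sqrt n$. Taking $2^J\asymp\sqrt n$ in (3.2), we get $\rho_n\le C\sqrt n$. With Lemma 1 this proves iv).

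Since $\partial A$ is null, we have also shown that in case iv) the members of $\mathfrak A$ are, up to null sets, unions of a bounded number of rectangles. Conversely, if a tame class has this form, the lines through the sides of the rectangles satisfy the conclusion of Lemma 7. Then $\rho_n\le C\sqrt n$, which excludes ii) and iii).

It remains to give examples. The class of all Borel sets falls under i). The class $\mathfrak L$ is tame by Theorem 1 and has long staircases, so it falls under ii). The class of rectangles falls under iv).

For iii), take all finite unions of rectangles $U_i\times V_i$ with $U_1<U_2<\cdots$ and $V_1<V_2<\cdots$. If such a set includes the outer two of three points in decreasing position, it includes the middle one, so the class is tame. It plainly has long chains. Any two vertical sections of a member are equal or disjoint, so no member contains $S_3$. Theorem 2 is proved.

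**5. Proof of Theorem 3.** The restriction on $\beta$ follows from Theorem 1, (2.1) and Lemma 1. The class $\mathfrak L$ gives $\beta=1/k$, and the half-spaces $\{x_1<t\}$ give $\beta=1/2$. Let $1/k<\beta<1/2$, and put $\gamma=k\beta-1$, so that $0<\gamma<k-1$. In this section the constants depend only on $k$ and $\beta$. We call an event *overwhelming* if its complement has probability $O(\exp(-n^\varepsilon))$ for some $\varepsilon>0$.

For $m\ge2$ let

$$H_m=\{u\in\{-m,\dots,m\}^k:u_1+\dots+u_k=0\},$$

so that $|H_m|\asymp m^{k-1}$. Form $T_m\subset H_m$ by retaining each element with probability $m^{-\gamma}$, independently of the other elements and of the sample.

An *$m$-code* is a map $f(x)=(f_1(x_1),\dots,f_k(x_k))$ with each $f_i:[0,1]\to\{-m,\dots,m\}$ nondecreasing. A finite subset of $\Omega$ is *admissible* if, for some $m$, some $m$-code maps it injectively into $T_m$. Let $\mathfrak A$ consist of the admissible sets and the half-spaces $\{x_1<t\}$. This class is invariant and nondegenerate.

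Let $V_n$ be the size of the largest admissible subset of the sample. For fixed $T=(T_m)$,

$$E(V_n\mid T)\le n\Delta_n\le E(V_n\mid T)+C\sqrt n.$$

We shall show that the event

$$cn^{1-\beta}\le V_n\le Cn^{1-\beta}\tag{5.1}$$

is overwhelming under the joint law of $T$ and the sample. If $p_n(T)$ is its conditional probability of failure, then $E\sum_nnp_n(T)<\infty$. Almost every $T$ therefore gives a class with $\Delta_n\asymp n^{-\beta}$.

For the lower bound in (5.1), take $m=\lfloor n^{1/k}\rfloor$ and the code which sends $2m+1$ equal intervals on each axis to $-m,\dots,m$. The event $|T_m|\ge cn^{1-\beta}$ is overwhelming. Each cube $f^{-1}(u)$, $u\in T_m$, contains an observation with probability at least $c$. Moving one observation changes the number of occupied cubes by at most one. Since $1-\beta>1/2$, the bounded-difference inequality shows that at least $cn^{1-\beta}$ of these cubes are occupied, with overwhelming probability. One observation from each forms an admissible set.

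For the upper bound, put $\ell=\lceil\sqrt n\rceil$ and divide $[0,1]^k$ into cubes of side $1/\ell$. The *table* of a code consists of the $k(\ell+1)$ numbers $f_i(j/\ell)$. Write $\sigma(x)=\sum_if_i(x_i)$. A cube with lowest corner $z^-$ and highest corner $z^+$ is *flat* if $\sigma(z^-)=\sigma(z^+)=0$. It is *crossing* if it is not flat and $\sigma(z^-)\le0\le\sigma(z^+)$. Every point mapped into $H_m$ lies in a cube of one of these two kinds.

We count crossing cubes by Blum's diagonal argument. The cubes fall into at most $k\ell^{k-1}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal the sign of $\sigma$ is nondecreasing, and it increases strictly across each crossing cube. Each diagonal thus has at most two crossing cubes, and their total measure is at most $2k/\ell$.

The set of crossing cubes is determined by the signs of $(\ell+1)^k$ linear forms in the entries of the table. An arrangement of $p$ hyperplanes in $\mathbb R^d$ has at most $(2p+1)^d$ faces. So there are at most $\exp(C\ell\log\ell)$ such sets, for all $m$ together. By Chernoff's bound, with overwhelming probability the crossing cubes of every code contain at most $C\sqrt n\log n=o(n^{1-\beta})$ observations.

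To treat the flat cubes, let $w_n$ be the size of the largest antichain in the sample, for the coordinatewise order. A finite antichain is the difference of two lower layers of equal measure. Hence $Ew_n\le2n\Delta_n(\mathfrak L)\le Cn^{1-1/k}$. Since $k\ge3$, the bounded-difference inequality makes the event $w_n\le Cn^{1-1/k}$ overwhelming. Fix a sample for which it holds.

Fix also $m$ and a table. The table determines the flat cubes, and the constant value of $f$ on each. Let $\nu$ be the number of distinct values of $f$ at observations in flat cubes, and let $Y$ be the number of these values belonging to $T_m$. Then $Y$ is binomial with parameters $\nu$ and $m^{-\gamma}$. Points with distinct values in $H_m$ are incomparable, so $\nu\le\min(|H_m|,w_n)$. Therefore

$$EY\le Cm^{-\gamma}\min(m^{k-1},n^{1-1/k})\le Cn^{1-\beta}.$$

There are at most $m^{C\ell}$ tables for each $m$.

For $m^\gamma\le n^2$ there are at most $\exp(C\sqrt n\log n)$ choices of $m$ and the table in all. For each of them, $P\{Y\ge C'n^{1-\beta}\}\le\exp(-n^{1-\beta})$ if $C'$ is large.

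For $m^\gamma>n^2$, put $s=\lceil n^{1-\beta}\rceil$. Then

$$P\{Y\ge s\}\le(nm^{-\gamma})^s\le m^{-\gamma s/2},$$

and $\sum_{m\ge2}m^{C\ell-\gamma s/2}\le e^{-cs}$ for large $n$.

With overwhelming probability, then, $Y\le Cn^{1-\beta}$ for every $m$ and every table. By injectivity, an admissible subset of the sample has at most $Y$ points in the flat cubes of its code. Adding the points in crossing cubes gives (5.1), and Theorem 3 is proved.

The classes just constructed consist of finite sets and half-spaces. We have not determined whether the same exponents are attained by classes of open sets. Nor do we have, for $k\ge3$, a description of the invariant classes with rate $n^{-1/2}$ comparable to the one in Theorem 2.

## REFERENCES

[1] J. R. BLUM, "On the convergence of empiric distribution functions," Ann. Math. Stat., Vol. 26 (1955), pp. 527–529.

[2] J. DEHARDT, "Generalizations of the Glivenko-Cantelli theorem," Ann. Math. Stat., Vol. 42 (1971), pp. 2050–2055.

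[3] F. T. WRIGHT, "The empirical discrepancy over lower layers and a related law of large numbers," Ann. Probab., Vol. 9 (1981), pp. 323–329.

[4] R. M. DUDLEY, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

[5] P. W. SHOR, "The average-case analysis of some on-line algorithms for bin packing," Combinatorica, Vol. 6 (1986), pp. 179–200.

[6] T. LEIGHTON AND P. SHOR, "Tight bounds for minimax grid matching with applications to the average case analysis of algorithms," Combinatorica, Vol. 9 (1989), pp. 161–187.

[7] V. N. VAPNIK AND A. YA. CHERVONENKIS, "On the uniform convergence of relative frequencies of events to their probabilities," Theory Probab. Appl., Vol. 16 (1971), pp. 264–280.

[8] N. HARMS AND Y. YOSHIDA, "Downsampling for testing and learning in product distributions," arXiv:2007.07449.

[9] R. HOLZMAN, S. MORAN AND A. SHLIMOVICH, "Uniform laws of large numbers in product spaces," Conference on Learning Theory, 2026; arXiv:2603.24493.

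[10] É. BONNET, U. GIOCANTI, P. OSSONA DE MENDEZ, P. SIMON, S. THOMASSÉ AND S. TORUŃCZYK, "Twin-width IV: ordered graphs and matrices," J. ACM, Vol. 71 (2024).

[11] A. W. VAN DER VAART AND J. A. WELLNER, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[12] A. MARCUS AND G. TARDOS, "Excluded permutation matrices and the Stanley-Wilf conjecture," J. Combin. Theory Ser. A, Vol. 107 (2004), pp. 153–160.

[13] M. KLAZAR AND A. MARCUS, "Extensions of the linear bound in the Füredi-Hajnal conjecture," Adv. Appl. Math., Vol. 38 (2007), pp. 258–266.

[14] É. BONNET, E. J. KIM, S. THOMASSÉ AND R. WATRIGANT, "Twin-width I: tractable FO model checking," J. ACM, Vol. 69 (2022).

[15] W. HODGES, *Model Theory*, Cambridge University Press, 1993.

[16] N. LITTLESTONE, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," Machine Learning, Vol. 2 (1988), pp. 285–318.

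[17] J. GAJARSKÝ, M. PILIPCZUK AND S. TORUŃCZYK, "Stable graphs of bounded twin-width," Symposium on Logic in Computer Science, 2022.
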